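# Optimal Rates for Convex Minimization under $(H_0,H_1)$ Non-Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $(H_0,H_1)$ non-uniformly smooth if its curvature is at most $H_0+H_1(f-f^*)$. We determine the first-order oracle complexity of minimizing convex functions in this class. The bounds match up to constants in every $\ell_p$ geometry with $1<p<\infty$, for deterministic and randomized methods alike. In the Euclidean case, with a minimizer at distance $R$ and accuracy $\epsilon\le H_0/H_1$, the complexity is
$$\Theta\Big(R\sqrt{H_0/\epsilon}+\big(R\sqrt{H_1}\big)^{6/5}\Big).$$
Earlier bounds placed the last exponent between $1$ and $2$. We also find the exact dependence on the initial gap $\Delta$. When $H_0=0$ and the objective is gradient dominated with condition number $\kappa$, the Euclidean complexity is $\Theta(\min\{\sqrt\kappa\ln(\Delta/\epsilon),\kappa\})$, which stays bounded as $\epsilon\to0$. Finally, in the $\ell_\infty$ geometry used to analyze Adam, sign descent is optimal up to logarithmic factors.

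## 1 Introduction

Many losses in machine learning are sharply curved where they are large and nearly flat where they are small. Zhang et al. (2020) modelled this by bounding the Hessian by $L_0+L_1\|\nabla f\|$. Vaswani & Babanezhad (2025) and Alimisis et al. (2025) put the loss in place of the gradient norm, and used the resulting larger class to explain line-search and warm-up. Vaswani et al. (2026) extended this condition to $\ell_p$ norms under the name $(H_0,H_1)$-NS, and analyzed normalized steepest descent, RMSProp and Adam. These works compare particular methods. They leave open how fast the best method can be.

For convex $(L_0,L_1)$-smooth functions, the answer is $\Theta(1+R\sqrt{L_0/\epsilon}+L_1R)$ (Rudomanov et al., 2026). For convex $(H_0,H_1)$-NS functions, where $\sqrt{H_1}$ plays the role of $L_1$, the best bound we know of is the Euclidean result of Lobanov (2026),
$$O\big(R\sqrt{H_0/\epsilon}+R\sqrt{H_1}\,\ln(\Delta/\epsilon)\big).$$
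The logarithm here is not a lower-order factor, because these functions can grow exponentially. For $f(x)=\cosh(\sqrt{H_1}(x-R))$ it has order $R\sqrt{H_1}$, and the second term becomes $H_1R^2$. The analogy with $(L_0,L_1)$-smoothness suggests that the correct term is $R\sqrt{H_1}$. We show that neither is correct. Appendix A discusses earlier work in more detail.

**Contribution 1:** In Sec. 4, we give a deterministic method that replaces the second term by at most
$$\min\big\{R\sqrt{H_1\ln(\Delta/\epsilon)},\ (R\sqrt{H_1})^{6/5}\big\},$$
and we extend it to $\ell_p$ norms. The method first takes normalized steps that are much longer than the descent lemma allows. It then uses constant momentum with a geometrically growing step-size. It does not need to know $f^*$.

**Contribution 2:** In the same section, we consider the linear-rate setting of Vaswani et al. (2026), where steepest descent takes $O(\kappa\ln(\Delta/\epsilon))$ iterations. For convex objectives we improve this for every finite $p>1$, with a bound that remains finite as $\epsilon\to0$.

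**Contribution 3:** In Sec. 5, we prove matching lower bounds for all randomized first-order methods. In particular, the exponent $6/5$ is exact. Bounding curvature by the loss therefore gives a polynomially harder class than bounding it by the gradient.

## 2 Problem Formulation

We minimize $f:\mathbb R^D\to\mathbb R$ starting from the origin. Write $f^*=\inf f$ and $h=f-f^*$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, an accuracy $\epsilon>0$, and a bound $\Delta\ge2\epsilon$.

**Assumption 1.** $f$ is convex, twice continuously differentiable and bounded below, and $h(0)\le\Delta$.

**Assumption 2** ($(H_0,H_1)$-NS). For constants $H_0\ge0$ and $H_1>0$, and all $x$,
$$\|\nabla^2f(x)\|_{p\to q}\le H_0+H_1h(x).$$

Since the Hessian is positive semidefinite, the left side equals $\max_{\|d\|_p\le1}d^\top\nabla^2f(x)d$. Vaswani et al. (2026) state the condition with a non-negative $f$ in place of $h$. Their condition gives ours with $H_0+H_1f^*$ in place of $H_0$.

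We combine these with one of two further assumptions.

**Assumption 3** (distance). Some $u$ has $\|u\|_p\le R$ and $h(u)\le\epsilon/2$.

This holds if there is a minimizer of norm at most $R$. It also covers losses whose infimum is not attained. Under Assumption 3 we allow $\Delta=\infty$.

**Assumption 4** (gradient domination). $H_0=0$, and $\|\nabla f(x)\|_q\ge\mu h(x)$ for all $x$, where $\kappa:=H_1/\mu^2\ge1$.

This is the Łojasiewicz condition with exponent one. The exponential loss on separable data satisfies it with $\mu$ equal to the margin (Vaswani et al., 2026, Prop. 1).

A query at $x$ returns $f(x)$ and $\nabla f(x)$. A method knows the constants in the assumptions, but not $f^*$. Let $\mathcal N_R$ be the least $N$ with the following property: in every dimension, some randomized method making at most $N$ queries outputs $\hat x$ with $h(\hat x)\le\epsilon$, with probability at least $2/3$, for every $f$ satisfying Assumptions 1–3. Define $\mathcal N_\mu$ in the same way from Assumptions 1, 2 and 4.

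To state the rates, set
$$r=\max\{p,2\},\qquad \delta_0=\max\{\epsilon,H_0/H_1\},\qquad \Lambda=\ln(e+\Delta/\delta_0),$$
and
$$\Psi_R=\Big(\frac{H_0R^2}{\epsilon}\Big)^{\frac r{r+2}}+\min\Big\{(H_1R^2\Lambda)^{\frac r{r+2}},\ (H_1R^2)^{\frac{3r}{2r+6}}\Big\},\qquad 
\Psi_\mu=\min\Big\{\kappa^{\frac r{r+2}}\Lambda,\ \kappa^{\frac r2}\Big\}.$$
For $p=\infty$, exponents are read as limits and $\Psi_\mu=\kappa\Lambda$. Hidden constants depend only on $p$.

## 3 Properties of Convex $(H_0,H_1)$-NS Functions

For $\delta>0$ and $H\ge\max\{H_1,H_0/\delta\}$, Assumption 2 implies
$$\|\nabla^2f(x)\|_{p\to q}\le HF(x),\qquad F:=h+\delta. \tag{1}$$
Parts (a)–(c) of the next lemma are from Vaswani et al. (2026). Both lemmas in this section are proved in Appendix B.

**Lemma 1.** *Under Assumption 1 and (1), the following hold for all $x,y$.*

(a) $\|\nabla f(x)\|_q\le\sqrt H\,F(x)$.

(b) $F(y)\le F(x)\exp(\sqrt H\|y-x\|_p)$.

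(c) *If $\|y-x\|_p\le1/\sqrt H$, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+HF(x)\|y-x\|_p^2$.*

(d) *If $F(x)\ge F(y)$, then $\langle\nabla f(x),x-y\rangle\ge\|\nabla f(x)\|_q\,\ln\big(F(x)/F(y)\big)/\sqrt H$.*

Part (d) holds because a high sublevel set contains a large ball around every good point. It is what makes long steps useful. The second lemma turns gradient domination into a distance bound.

**Lemma 2.** *Under Assumptions 1 and 4, for every $x$ and $\varrho>0$ there is $u$ with $\|u-x\|_p\le\varrho$ and $h(u)\le h(x)e^{-\mu\varrho/2}$.*

## 4 Convergence of an Accelerated Method

Let $1<p<\infty$. Define $\omega(x)=C_p\|x\|_p^r$, with $C_p=1/(p-1)$ for $p\le2$ and $C_p=2^{p-1}$ for $p>2$. Its Bregman divergence satisfies
$$V(w,z):=\omega(w)-\omega(z)-\langle\nabla\omega(z),w-z\rangle\ge\|w-z\|_p^r. \tag{2}$$
This is the standard uniform convexity of $\ell_p$ norms (Ball et al., 1994, for $p\le2$; Clarkson's inequality for $p>2$). To *project* $z$ onto a half-space means to minimize $V(\cdot,z)$ over it.

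In Secs. 4.1 and 4.2 we suppose that Assumption 1 and (1) hold, and that some $u$ has $\|u\|_p\le R$ and $h(u)\le\delta/2$. We write
$$\bar R=C_p^{1/r}R,\qquad K=\bar R\sqrt H,$$
so that $V(u,0)\le\bar R^r$. A method that observes a zero gradient has found a minimizer and stops.

### 4.1 Long Normalized Steps

Fix $\lambda>0$ and let $z_0=0$. Obtain $z_{t+1}$ by projecting $z_t$ onto
$$\big\{w:\ \langle\nabla f(z_t),z_t-w\rangle\ge\lambda\|\nabla f(z_t)\|_q/\sqrt H\big\}. \tag{3}$$
For $p=2$ this is normalized GD with step-size $\lambda/\sqrt H$.

**Proposition 1.** *One of the first $\lfloor(K/\lambda)^r\rfloor+1$ iterates satisfies $h(z_t)<2\delta e^\lambda$.*

### 4.2 Constant Momentum with a Growing Step-Size

The second method has parameters $\tau\in(0,\frac12]$ and $B>0$. It maintains two points $x,z$ and a weight $A>0$. Each iteration computes
$$y=(1-\tau)x+\tau z,\qquad l(w)=f(y)+\langle\nabla f(y),w-y\rangle,\qquad A^+=\frac A{1-\tau},$$
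$$z^+=\arg\min_w\{\tau A^+l(w)+V(w,z)\},\qquad x^+=(1-\tau)x+\tau z^+,$$
and tests whether
$$A^+\big[f(x^+)-l(x^+)\big]\le V(z^+,z)+\tau B. \tag{4}$$

- If (4) holds, the step is *accepted*, and $(x,z,A)$ becomes $(x^+,z^+,A^+)$.
- Otherwise it is *rejected*. The method keeps $x$, halves $A$, and projects $z$ onto $\{w:l(w)\le f(x)\}$.

For $p=2$, an accepted step is a Nesterov step with constant momentum $1-\tau$ and step-size proportional to $A$.

**Proposition 2.** *Suppose the initial $x$ has $h(x)\le\delta e^\ell$ with $\ell\ge1$. Take*
$$\tau=\min\Big\{\tfrac12,\ \big(\ell/(8K)^r\big)^{\frac2{r+2}}\Big\},\qquad B=\tau^{-1}(64H\tau)^{-r/2},$$
*and start from $z=0$ and $A=B/(\delta e^\ell)$. Within $\lceil14\ell/\tau\rceil$ iterations, some iterate $x$ has $h(x)\le\delta$. The number of queries is at most a universal constant times $\ell+(K^2\ell)^{r/(r+2)}$.*

**Proof Sketch:** We track $\Phi=A(f(x)-f(u))+V(u,z)$. An accepted step raises $\Phi$ by at most $\tau B$. A rejection has only two possible causes. If $AF(x)$ is large, halving $A$ lowers $\Phi$ by $2B$. If the momentum has overshot, so that $F(y)\ge2F(x)$, then $z$ is far from the half-space and the projection lowers $\Phi$ by $2B$.

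Hence the rejections at all loss levels are paid for from a single budget of order $\bar R^r$. Restarting at each level would spend this budget $\ell$ times. For $p=2$, sharing it improves $K\ell$ to $K\sqrt\ell$. ∎

Combining the two methods gives the upper bounds. Complete proofs are in Appendix C.

**Theorem 1.** *Let $p\in(1,\infty]$. Under Assumptions 1–3, a deterministic method finds $\hat x$ with $h(\hat x)\le\epsilon$ in $O(1+\Psi_R)$ queries.*

**Theorem 2.** *Let $p\in(1,\infty]$. Under Assumptions 1, 2 and 4, a deterministic method finds $\hat x$ with $h(\hat x)\le\epsilon$ in $O(\Psi_\mu)$ queries.*

To see where $6/5$ comes from, take $p=2$. Long steps reduce the logarithm of the gap to $\lambda$ in $K^2/\lambda^2$ queries. Momentum then finishes in $K\sqrt\lambda$ queries. The two costs agree at $\lambda=K^{2/5}$, where both equal $K^{6/5}$.

### 4.3 Implications

*Implication 1:* Under Assumptions 1, 2 and 4 with $p=2$, the proof of Theorem 2 shows that normalized GD with step-size $\Lambda/\sqrt{H_1}$ reaches accuracy $\epsilon$ within $49\kappa+1$ queries, however small $\epsilon$ is. Zhang et al. (2025) found this behaviour for linear classification. It holds on the whole class.

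*Implication 2:* For $p=\infty$, the bound of Theorem 1 is also attained by sign GD with decoupled weight decay (Appendix C.2). The bound of Theorem 2 is then the sign GD rate of Vaswani et al. (2026).

## 5 Lower Bounds

**Theorem 3.** *For $p\in[1,\infty)$,*
$$1+\mathcal N_R=\Omega(\Psi_R)\qquad\text{and}\qquad1+\mathcal N_\mu=\Omega(\Psi_\mu).$$
*For $p=\infty$:*

- *$1+\mathcal N_R=\Omega(\Psi_R/k^{3/2})$, where $k=\ln(e^2+\Psi_R)$.*
- *$\mathcal N_\mu=\Omega(\Psi_\mu/k)$, where $k=\ln(e^2+\Psi_\mu)$, provided $\kappa/k$ exceeds a universal constant.*

*These bounds hold even if $f^*$ is known. If $\epsilon\le H_0/H_1$, the hard functions for $\mathcal N_R$ have an exact minimizer of norm at most $R$.*

**Proof Sketch:** Take $p=2$ and $H_1$ of order one. We hide $N$ orthogonal directions and form a smoothed maximum of $N$ one-dimensional convex functions, one per direction. Each is roughly cubic over a range of length $\sigma$ and then decays exponentially.

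On the cubic part, the logarithmic slope has order $1/\sigma$. The maximum therefore needs smoothing only over a relative width $\sigma^{-2}$. We make consecutive heights differ by the factor $1-\sigma^{-2}$, so a query reveals only one new direction. Reducing the loss by a factor $e^\lambda$ then takes $N\approx\sigma^2\lambda$ queries. On the exponential part the relative width must be of order one, and the construction lets the width vary without losing convexity.

A good point lies at distance about $\sqrt N(\sigma+\lambda)$. Choosing $\sigma=\lambda$ gives $R\approx\lambda^{5/2}$ and $N\approx R^{6/5}$. Appendix D has the complete proof. ∎

Theorems 1–3 together give the main result.

**Corollary 1.** *For every $1<p<\infty$,*
$$1+\mathcal N_R=\Theta(1+\Psi_R)\qquad\text{and}\qquad1+\mathcal N_\mu=\Theta(\Psi_\mu).$$

### 5.1 Implications

*Implication 1:* Let $p=2$ and $\epsilon\le H_0/H_1$, and suppose only that a minimizer lies within distance $R$. The complexity is $\Theta(1+R\sqrt{H_0/\epsilon}+(R\sqrt{H_1})^{6/5})$. A bound on the initial gap improves this order only when $\Lambda$ is below $(R\sqrt{H_1})^{2/5}$.

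*Implication 2:* Theorem 3 covers RMSProp and Adam with any hyperparameters. In the $\ell_\infty$ geometry, their worst-case complexity on these classes can beat that of sign descent by at most the logarithmic factors in the theorem.

## 6 Conclusion

We determined the oracle complexity of convex $(H_0,H_1)$-NS minimization for $1<p<\infty$, under either a distance bound or gradient domination. The optimal method combines long normalized steps with constant momentum and a growing step-size. Logarithmic gaps remain at $p=1$ and $p=\infty$. The results concern exact gradients and unrestricted dimension, and do not settle the stochastic or low-dimensional problems.

## Appendix A: Related Work

- **Curvature bounded by the loss.** The closest work is Lobanov (2026). It proves the Euclidean upper bound quoted in Sec. 1, and shows for linear-span methods that its dependence on $H_1$ is optimal up to logarithmic factors. We improve both bounds by a power of $H_1R^2$ in the worst case, and we cover randomized methods and other norms. The $\ell_p$ formulation and Lemma 1(a)–(c) come from Vaswani et al. (2026), whose analysis does not assume convexity.

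- **Curvature bounded by the gradient.** Acceleration under $(L_0,L_1)$-smoothness was studied by Li et al. (2023), Gorbunov et al. (2025) and Vankov et al. (2025). Rudomanov et al. (2026) determined its complexity.

- **Uniform smoothness.** The exponent $r/(r+2)$ in the first term of $\Psi_R$ is classical (Nemirovski & Nesterov, 1985; Guzmán & Nemirovski, 2015).

**Other work:** Several ingredients of the proofs are borrowed. The inscribed-ball analysis of normalized steps goes back to Nesterov (1984). The accepted step is that of Auslender & Teboulle (2006), the slack in (4) follows Nesterov (2015), and the projection is in the spirit of Polyak (1969). For $p=2$ and known $f^*$, the quasar-convex rates of Hinder et al. (2020), applied to $\ln F$, also suggest a $\sqrt\Lambda$ dependence up to further logarithms. Ji et al. (2021) give accelerated rates for linear classification.

Smoothed maxima of hidden random linear forms are a standard source of lower bounds (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2020). The new elements here are the accounting of rejections in Proposition 2, and the variable-width maximum with its cubic–exponential components.

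## Appendix B: Properties of Convex $(H_0,H_1)$-NS Functions

**Proof of Lemma 1.** Fix $d$ with $\|d\|_p=1$ and let $\varphi(t)=F(x+td)>0$. Then $\varphi''\le H\varphi$, so $E=\varphi'+\sqrt H\varphi$ satisfies $E'\le\sqrt HE$. Hence $E(t)\le E(0)e^{\sqrt Ht}$ for $t\ge0$. If $E(0)<0$, then $\varphi'(t)\le E(0)<0$ for all $t\ge0$, which contradicts $\varphi>0$. So $E(0)\ge0$ for every $d$, which is (a).

By (a), $\ln F$ is $\sqrt H$-Lipschitz, which is (b). By (1) and (b), the Taylor remainder in (c) is at most
$$HF(x)\|y-x\|_p^2\int_0^1(1-t)e^t\,dt,$$
and the integral equals $e-2<1$.

For (d), let $\|w\|_p\le\ln(F(x)/F(y))/\sqrt H$. By (b), $f(y+w)\le f(x)$. Convexity then gives $\langle\nabla f(x),y+w-x\rangle\le0$. Maximizing over $w$ proves the claim. ∎

**Proof of Lemma 2.** We may assume that $h>0$ on the ball $\|w-x\|_p\le\varrho$. Let $u$ minimize $\ln h(w)+\frac\mu2\|w-x\|_p$ over this ball. Since $\|\nabla\ln h\|_q\ge\mu$, this objective has a descent direction at every interior point. So $\|u-x\|_p=\varrho$, and comparing with $w=x$ gives the result. ∎

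## Appendix C: Upper Bounds

**Proof of Theorem 1.** First let $p<\infty$. We may assume $H_1\bar R^2\ge1$. Otherwise we increase $H_1$ to $\bar R^{-2}$, which preserves Assumption 2 and leaves the second term of $\Psi_R$ at most $1$. Each subroutine returns its iterate with the smallest function value.

*Phase 1: reaching accuracy $\delta_0$.* Use (1) with $\delta=\delta_0$ and $H=H_1$. Then $K\ge1$. Let $\lambda=K^{r/(r+3)}$, so that
$$(K/\lambda)^r=(K^2\lambda)^{\frac r{r+2}}=K^{\frac{3r}{r+3}}.$$
If $\Lambda\le\lambda$, apply Proposition 2 from $x=0$ with $\ell=\Lambda$. Otherwise, apply Proposition 1 and then Proposition 2 with $\ell=\lambda+1$.

In both cases $\ell\le2K^2$, and hence $\ell\le(2K^2\ell)^{r/(r+2)}$. The phase therefore costs $O\big((K^2\min\{\Lambda,\lambda\})^{r/(r+2)}\big)$ queries. This has the order of the second term of $\Psi_R$.

*Phase 2: from $\delta_0$ to $\epsilon$.* This phase is needed only if $\delta_0=H_0/H_1>\epsilon$. Let $\delta_j=\max\{\epsilon,\delta_0e^{-j}\}$. For $j=1,2,\dots$, until $\delta_j=\epsilon$, apply Proposition 2 to the previous output with $\delta=\delta_j$, $H=H_0/\delta_j$ and $\ell=1$. Each run resets $z$ to $0$, so the same $u$ and $R$ apply. Run $j$ costs $O((H_0\bar R^2/\delta_j)^{r/(r+2)})$ queries. These costs grow geometrically, and their sum has the order of the first term of $\Psi_R$.

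For $p\ge2$ we have $\bar R\le2R$, so all constants above are universal. For $p=\infty$, run the method with $p'=\max\{2,\ln D\}$. Since $\|x\|_\infty\le\|x\|_{p'}\le e\|x\|_\infty$, the assumptions hold for $p'$ with $eR$ in place of $R$. The exponents for $p'$ are below their limits, which gives the bound. ∎

**Proof of Theorem 2.** Let $p<\infty$. Since $H_0=0$, (1) holds with $H=H_1$ for every $\delta>0$.

Suppose $h(x)\le e\delta$. By Lemma 2, some $u$ within distance $4/\mu$ of $x$ has $h(u)\le\delta/2$. Move the origin to $x$ and apply Proposition 2 with $R=4/\mu$ and $\ell=1$. This reaches accuracy $\delta$ in $O(\kappa^{r/(r+2)})$ queries. Repeating $\lceil\ln(\Delta/\epsilon)\rceil$ times gives the bound $O(\kappa^{r/(r+2)}\Lambda)$. The change of norm used above extends it to $p=\infty$.

For the second bound, take $\delta=\epsilon e^{-\Lambda}/2$ and $R=7\Lambda/\mu$. Since $\Delta\le\epsilon e^\Lambda$ and $\Lambda\ge1$, Lemma 2 gives $u$ with $\|u\|_p\le R$ and
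$$h(u)\le\epsilon e^{-5\Lambda/2}\le\delta/2.$$
Proposition 1 with $\lambda=\Lambda$ then reaches $h<\epsilon$ within $C_p(49\kappa)^{r/2}+1$ queries. ∎

For $p=1$ and $D\ge3$, one can run both methods with $p'=1+1/\ln D$. This gives the same bounds with $R^2$ and $\kappa$ multiplied by $O(\ln D)$.

### C.1 Helper Results

Let $\tilde z$ be the projection of $z$ onto a half-space $\mathcal C$ that contains $u$. The optimality condition for $\tilde z$, together with (2), gives
$$V(u,\tilde z)\le V(u,z)-V(\tilde z,z)\le V(u,z)-\operatorname{dist}_p(z,\mathcal C)^r. \tag{5}$$

**Proof of Proposition 1.** Suppose $h(z_t)\ge2\delta e^\lambda$. Since $F(u)\le2\delta$, Lemma 1(d) places $u$ in the half-space (3). That half-space is at distance $\lambda/\sqrt H$ from $z_t$. By (5), the step lowers $V(u,\cdot)$ by at least $(\lambda/\sqrt H)^r$. As $V(u,0)\le\bar R^r$, this cannot happen at each of the first $\lfloor(K/\lambda)^r\rfloor+1$ steps. ∎

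**Proof of Proposition 2.** The choices of $\tau$ and $B$ give
$$\bar R^r/B=(8K)^r\tau^{\frac{r+2}2}\le\ell,\qquad B(\tau\sqrt H)^r=8^{-r}\tau^{\frac{r-2}2}\le8^{-r}. \tag{6}$$
Suppose that every iterate $x$ so far has $h(x)>\delta$. Then
$$f(x)-f(u)\ge h(x)/2\ge F(x)/4\ge\delta/2.$$
Let $\Phi=A(f(x)-f(u))+V(u,z)$. Initially $\Phi\le B(1+\ell)$.

*Step 1: an accepted step raises $\Phi$ by at most $\tau B$.* The optimality condition for $z^+$ gives
$$\tau A^+[l(z^+)-l(u)]=V(u,z)-V(u,z^+)-V(z^+,z).$$
Also $A^+l(x^+)=A\,l(x)+\tau A^+l(z^+)$, and $l\le f$ by convexity. Substituting these into (4),
$$A^+f(x^+)\le Af(x)+\tau A^+f(u)+V(u,z)-V(u,z^+)+\tau B.$$
Subtracting $A^+f(u)=(A+\tau A^+)f(u)$ proves the claim.

*Step 2: if $F(y)\le2F(x)$ and $AF(x)\le16B$, the step is accepted.* Since $A^+\le2A$, we have $A^+F(y)\le64B$. Let $t=\|z^+-z\|_p$. Compare $z^+$ with $z$ in the problem defining $z^+$, and use (2) and Lemma 1(a):
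$$t^r\le V(z^+,z)\le\tau A^+\|\nabla f(y)\|_q\,t\le64B\tau\sqrt H\,t.$$
By (6), $t^{r-1}\le(\tau\sqrt H)^{1-r}$. Thus $\|x^+-y\|_p=\tau t\le1/\sqrt H$.

Put $t_0=(64H\tau)^{-1/2}$, so that $\tau B=t_0^r$. By Lemma 1(c), the left side of (4) is at most
$$64BH\tau^2t^2=t_0^{r-2}t^2\le t^r+t_0^r\le V(z^+,z)+\tau B.$$

*Step 3: a rejected step lowers $\Phi$ by at least $2B$.* Since $l(u)\le f(u)\le f(x)$, the half-space contains $u$. So neither term of $\Phi$ increases. By Step 2 there are two cases.

If $AF(x)>16B$, halving $A$ lowers the first term by at least $AF(x)/8>2B$.

If $F(y)>2F(x)$, use $f(y)=l(y)\le(1-\tau)f(x)+\tau l(z)$ and Lemma 1(a) to get
$$l(z)-f(x)\ge\frac{f(y)-f(x)}\tau\ge\frac{F(y)}{2\tau}\ge\frac{\|\nabla f(y)\|_q}{2\tau\sqrt H}.$$
So $z$ is at distance at least $(2\tau\sqrt H)^{-1}$ from the half-space. By (5) and (6), the second term drops by at least $(2\tau\sqrt H)^{-r}\ge4^rB$.

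*Step 4: counting.* Suppose there have been $n_+$ accepted and $n_-$ rejected steps. Let $X=1+\ell+\tau n_+$. Steps 1 and 3 give
$$\frac B2e^{\tau n_+-\ell}\,2^{-n_-}\le\frac{A\delta}2\le\Phi\le B(X-2n_-).$$
Hence $n_-\le X/2$. Taking logarithms and using $\ln(2X)\le X/4+1.1$,
$$X-1-2\ell\le n_-\ln2+\ln(2X)\le0.6X+1.1.$$
So $X\le11\ell$, and $n_++n_-\le X/\tau+X/2<14\ell/\tau$. This proves the iteration bound. Each iteration makes two queries, and $\ell/\tau\le2\ell+(64K^2\ell)^{r/(r+2)}$. ∎

### C.2 Sign Descent with Weight Decay

Let $p=\infty$, $K=R\sqrt H\ge1$ and $\tau=1/(32K^2)$. Consider
$$x^+=(1-\tau)x-\tau R\operatorname{sign}(\nabla f(x)).$$
This is a Frank–Wolfe step on the ball $\|x\|_\infty\le R$ (Xie & Li, 2024), and its length is at most $2\tau R\le1/\sqrt H$. If $h(x)>\delta$, then Lemma 1(c) and convexity give
$$h(x^+)\le h(x)+\tau\langle\nabla f(x),u-x\rangle+4\tau^2K^2F(x)\le(1-\tau/4)\,h(x).$$
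So this update can replace Proposition 2, at a cost of $O(K^2\ell)$ queries. Long steps are not needed, because Lemma 1(b) gives $h(0)\le\delta_0e^{K+1}$ in Phase 1. The two phases together cost $O(1+\Psi_R)$ queries.

## Appendix D: Lower Bounds

### D.1 The Construction

Let $p\in[2,\infty]$, $N\ge1$, $b\in(1,2]$ and $k\ge\max\{2,\min\{p,\ln N\}\}$.

A *component* is a pair $(\phi,\chi)$ of $C^2$ functions on $\mathbb R$ such that $\chi>0$ and both $\chi$ and $\phi-\chi$ are convex and non-decreasing. Take components indexed by $1,\dots,N$. We may also add a constant component $(\phi_0,\chi_0)$, called the *floor*. Define
$$M(s)=\max_{w\ge0,\ \sum_iw_i=1}\ \sum_i\Big[w_i\phi_i(s_i)-\frac k{k+1}w_i^{1+1/k}\chi_i(s_i)\Big].$$
Thus $\chi_i$ is the width over which component $i$ is smoothed. Also define
$$\Gamma(s)=\max_i\big(\phi_i'+\phi_i''+(\phi_i')^2/\chi_i\big)(s_i).$$

**Lemma 3.** *$M$ is convex, non-decreasing in each coordinate, and $C^2$. Let $w$ be the maximizer at $s$, and evaluate each component at its own coordinate. Then:*

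(a) $\max_i(\phi_i-\chi_i)\le M\le\sum_iw_i\phi_i$.

(b) $w_i(\phi_i'-\chi_i')\le\partial_iM\le w_i\phi_i'$.

(c) $d^\top\nabla^2M\,d\le k\,\Gamma\,\|d\|_{2k}^2$ *for all $d$.*

(d) *If $\phi_j<\phi_i-\chi_i$ for some $i$, then $w_j=0$. Deleting any set of such components $j$ leaves $M$ unchanged near $s$.*

With a floor, $M\ge\phi_0-\frac k{k+1}\chi_0$ everywhere. By (d), equality holds when $\phi_i<\phi_0-\chi_0$ for all $i\ge1$.

We now hide the coordinates. Write $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^m$, and take sign vectors $\xi_i\in\{\pm1\}^m$. Put
$$a_i(x)=m^{-1/q}\langle\xi_i,x_i\rangle,\qquad|x|=m^{1/p-1/2}\|x\|_2,\qquad\nu(x)=\sqrt{1+|x|^2},\qquad\zeta_i=\frac{b^{-3i}}{6N^2},$$
and define
$$s_i(x)=a_i(x)+\zeta_i\nu(x),\qquad G(x)=M(s(x)).$$
We require the *chain condition*
$$\phi_j(s)<(\phi_i-\chi_i)(bs)\qquad\text{for all }s\ge0\text{ and }1\le i<j\le N. \tag{7}$$

**Lemma 4.** *For all signs, $G$ is convex and $C^2$. Moreover:*

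(a) *$\|\nabla^2G(x)\|_{p\to q}\le17k\,\Gamma(s(x))$ and $\|\nabla G(x)\|_q\ge\frac12\|\nabla M(s(x))\|_q$.*

(b) *$s_i(0)\le1/6$ for all $i$. For each $t\ge1$, some $x$ with $\|x\|_p=tN^{1/p}$ has $s_i(x)\le-t/2$ for all $i$.*

(c) *Suppose (7) holds and $m$ is large enough in terms of $N$ and $b$. For every randomized method making fewer than $N$ queries, there are signs for which $G(\hat x)\ge(\phi_N-\chi_N)(0)$ with probability at least $1/2$.*

Both lemmas are proved in Appendix D.3.

### D.2 Proof of Theorem 3

First let $p\ge2$. For finite $p$, take $k=p$. For $p=\infty$, take $k$ as in the theorem. Every $N$ chosen below is at most the relevant $\Psi$, so $k\ge\ln N$ in that case.

In each instance, $f$ is a rescaling of $G$, and $f^*$ does not depend on the signs. We check that $f$ belongs to the class and that the event in Lemma 4(c) forces $h(\hat x)>\epsilon$. It follows that at least $N$ queries are necessary.

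**Step 1: the first term of $\Psi_R$.** Take $\phi_i(s)=s-2i$ and $\chi_i=1$, with floor $(-8N,1)$ and $b=1+1/N$. Then (7) holds and $\Gamma=2$.

Lemma 4(b) with $t=16N$ gives a point of norm $16N^{1+1/p}$ at which only the floor has positive weight. This point minimizes $G$, and $G^*\in[-8N-1,-8N]$. Since $G(0)\le-1$, the initial gap is at most $8N$. The gap in Lemma 4(c) is at least $6N-1>4N$. Set
$$f(x)=\frac\epsilon{4N}\,G\big(16N^{1+1/p}x/R\big).$$
Then $h(0)\le2\epsilon$, a minimizer has norm $R$, and the output gap exceeds $\epsilon$. By Lemma 4(a), the Hessian norm is at most $2176\,kN^{1+2/p}\epsilon/R^2$. Therefore
$$\mathcal N_R\ge\Big\lfloor\big(H_0R^2/(2176\,k\epsilon)\big)^{\frac p{p+2}}\Big\rfloor.$$

If $\Delta<2\delta_0$, then $\epsilon<H_0/H_1$ and $\Lambda<2$. In that case the first term of $\Psi_R$ is at least half the second, and the bound on $\mathcal N_R$ is proved. From now on assume $\Delta\ge2\delta_0$. This is automatic when $H_0=0$.

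**Step 2: cubic–exponential components.** Fix $\sigma\ge10$, a finite $\lambda\in[1,\Lambda]$, and $\iota\in\{0,1\}$. Let $N=\lfloor\sigma^2\lambda/12\rfloor$, and define
$$g(s)=\ln(1+e^{s+\sigma}),\qquad\chi(s)=g(s)+\iota e^{s-\sigma},\qquad\phi=g^3+2\chi,$$
$$(\phi_i,\chi_i)=c_i(\phi,\chi),\qquad c_i=(1-\sigma^{-2})^{i-N}.$$
These are components, with $c_N=1$ and $c_1\le e^{2N/\sigma^2}\le e^{\lambda/6}$. If $\epsilon\le H_0/H_1$, add the floor $(\sigma^3/5,\sigma^3/10)$. Otherwise use no floor. Finally, set
$$f(x)=\frac{4\delta_0}{3\sigma^3}\,G(\rho x),\qquad\rho=\sqrt{\frac{H_1}{1020\,k}}.$$

*Chain condition.* For $s\ge0$ we have $g\ge\sigma$, so
$$(1-\sigma^{-2})\phi(s)\le g(s)^3+g(s)-2/\sigma+2\iota e^{s-\sigma}.$$
If $\iota=0$, this gives (7) with $b=1+1/N$. If $\iota=1$, it gives (7) with $b=2$, because $2e^s\le e^{2s}+1$ and $e^{-\sigma}<2/\sigma$.

*A good point.* For $s\le-(\sigma+\lambda)$ we have $g\le e^{-\lambda}$. Hence $\phi_i\le5c_1e^{-\lambda}\le5<\sigma^3/10$ for $i\ge1$. Lemma 4(b) supplies a point $u$ with
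$$\|u\|_p=2(\sigma+\lambda)N^{1/p}/\rho \tag{8}$$
such that all $s_i(\rho u)$ lie in this range. With a floor, $u$ is a minimizer and $0<f^*\le4\delta_0/15$. Without a floor, $f>0$, and letting $t\to\infty$ in Lemma 4(b) shows $f^*=0$. In that case $\delta_0=\epsilon$ and $f(u)\le\epsilon/2$.

*Curvature.* We have $0<g''\le g'\le\min\{1,g\}$, and hence $\chi',\chi''\le\chi$. It follows that
$$\phi'\le3\phi,\qquad\phi''\le9\phi,\qquad\frac{(\phi')^2}\chi\le\frac{(3g^2+2\chi)^2}\chi\le18g^3+8\chi\le18\phi.$$
Since $\phi_i-\chi_i\ge\phi_i/2$, Lemma 3(a) gives $\Gamma\le60M$. By Lemma 4(a),
$$\|\nabla^2f\|_{p\to q}\le H_1f=H_1f^*+H_1h\le H_0+H_1h.$$
The last step uses $\delta_0=H_0/H_1$ when there is a floor, and $f^*=0$ when there is none.

*Initial and final gaps.* Since $g(1/6)\le1.02\sigma$, we have $G(0)\le1.1\,c_1\sigma^3$. Using $\Delta\ge2\delta_0$,
$$h(0)\le1.5\,\delta_0\,(e+\Delta/\delta_0)^{1/6}\le\Delta.$$
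On the event in Lemma 4(c), $G\ge\sigma^3$ at the output, while $G^*\le\sigma^3/5$. So the output gap of $f$ is at least $16\delta_0/15>\epsilon$.

Thus $f$ satisfies Assumptions 1 and 2, and $N\ge\sigma^2\lambda/24$ queries are necessary. It remains to choose $\sigma$ and $\lambda$ so that Assumption 3 or 4 holds.

**Step 3: the second term of $\Psi_R$.** Take $\iota=0$ and $Q=\rho R/4$. If $Q<10^{5/2}$, the second term is $O(k^{3/2})$ and there is nothing to prove. Otherwise, let
$$\lambda=\min\{\Lambda,Q^{\frac p{p+3}}\},\qquad\sigma=Q^{\frac p{p+2}}\lambda^{-\frac1{p+2}}.$$
Then $\sigma\ge Q^{p/(p+3)}\ge\max\{10,\lambda\}$. By (8),
$$\|u\|_p\le4\sigma(\sigma^2\lambda)^{1/p}/\rho=R,$$
so Assumption 3 holds. Moreover,
$$\sigma^2\lambda=\min\Big\{(Q^2\Lambda)^{\frac p{p+2}},\ Q^{\frac{3p}{p+3}}\Big\},\qquad Q^2=\frac{H_1R^2}{16320\,k}.$$
Together with Step 1, this proves the bounds on $\mathcal N_R$.

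**Step 4: gradient domination.** Now $H_0=0$, so there is no floor. Take $\iota=1$ and fix $s\in\mathbb R^N$. Call $i$ *active* if $w_i>0$. By Lemma 3(d), any two active indices satisfy $\phi_i\le2\phi_j$.

Let $\beta_i=\phi(s_i)/\phi'(s_i)$ for active $i$, and $\beta_i=0$ otherwise. Since $\phi'\ge2\chi'$, Lemma 3(a,b) gives
$$\langle\nabla M,\beta\rangle\ge\tfrac12\sum_iw_i\phi_i\ge M/2. \tag{9}$$

We next bound $\|\beta\|_p$. From $g'=1-e^{-g}\ge g/(1+g)$ we get $\phi/\phi'\le1+g$. Write $g_i=g(s_i)$, and call an active index *flat* if $g_i\ge1$ and $e^{s_i-\sigma}\le g_i^3$.

An active index that is not flat has $\beta_i\le3$. Indeed, either $g_i<1$, or else $\phi(s_i)\le5e^{s_i-\sigma}$ and $\phi'(s_i)\ge2e^{s_i-\sigma}$.

A flat index has $\beta_i\le2g_i$ and $g_i^3\le\phi(s_i)\le5g_i^3$. It also satisfies
$$g_i\le s_i+\sigma+1\le2\sigma+1+3\ln g_i,$$
which forces $g_i\le5\sigma$. If flat indices exist, let $j$ be the largest. Every flat $i$ has $c_ig_i^3\le10c_jg_j^3$, and therefore
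$$\beta_i\le22\,\sigma\,e^{-(j-i)/(3\sigma^2)}.$$
Summing the geometric series gives $\|\beta\|_p\le3N^{1/p}+44\sigma^{1+2/p}$.

Choose $\lambda=\min\{\Lambda,\sigma^p\}$, so that $N^{1/p}\le\sigma^{1+2/p}$. Then (9) and Lemma 4(a) yield
$$\|\nabla f\|_q\ge\frac{\rho}{200\,\sigma^{1+2/p}}\,f.$$
Assumption 4 therefore holds with $\sigma=(\rho/(200\mu))^{p/(p+2)}$. For a universal constant $C$,
$$\sigma^2\lambda=\min\Big\{\Big(\frac\kappa{Ck}\Big)^{\frac p{p+2}}\Lambda,\ \Big(\frac\kappa{Ck}\Big)^{\frac p2}\Big\}.$$
The requirement $\sigma\ge10$ holds once $\kappa/k$ exceeds a universal constant. If it fails and $p$ is finite, then $\Psi_\mu=O(1)$. This proves the bounds on $\mathcal N_\mu$.

**Step 5: $1\le p<2$.** Dvoretzky's (1961) theorem states that every normed space of large enough dimension contains an $n$-dimensional subspace that is Euclidean up to a factor $2$. Applied to $\ell_q^D$, it gives $U\in\mathbb R^{n\times D}$ with
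$$\|a\|_2\le\|U^\top a\|_q\le2\|a\|_2\qquad\text{for all }a\in\mathbb R^n.$$
By duality, $\|Ux\|_2\le2\|x\|_p$, and the image of the unit $\ell_p$ ball under $U$ contains the unit Euclidean ball.

Suppose $f$ lies in one of the Euclidean classes with constants $(H_0/4,H_1/4)$. Then $f\circ U$ lies in the corresponding $\ell_p$ class with constants $(H_0,H_1)$ and the same $R,\mu,\Delta,\epsilon$. Exact minimizers are preserved, and $\Lambda$ is unchanged. A query to $f\circ U$ can be answered with one query to $f$, so the Euclidean lower bounds transfer. ∎

### D.3 Helper Lemmas

**Proof of Lemma 3.** For fixed $w$, the $i$-th summand equals
$$w_i(\phi_i-\chi_i)+\Big(w_i-\tfrac k{k+1}w_i^{1+1/k}\Big)\chi_i.$$
This is a non-negative combination of convex non-decreasing functions. Hence $M$ is convex and non-decreasing. The lower bound in (a) follows by taking $w$ to be a vertex, and the upper bound follows from $\chi_i>0$.

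Let $\psi(v)=v_+^{k+1}/(k+1)$. For $\alpha\in\mathbb R$, put $v_i=(\phi_i-\alpha)/\chi_i$. Dualizing the constraint $\sum_iw_i=1$ gives
$$M\le\alpha+\sum_i\chi_i\psi(v_i). \tag{10}$$
Equality holds at the unique $\alpha=\alpha(s)$ with $\sum_i(v_i)_+^k=1$, and then $w_i=(v_i)_+^k$. By the implicit function theorem, $\alpha(s)$ is $C^1$. The envelope formula gives
$$\partial_iM=(v_i)_+^k\,\phi_i'-\tfrac k{k+1}(v_i)_+^{k+1}\chi_i'.$$
This expression is $C^1$, so $M$ is $C^2$. It also gives (b).

At $\alpha(s)$, every $v_i\le1$. So $\alpha(s)\ge\phi_i-\chi_i$ for all $i$. Under the hypothesis of (d), this forces $v_j<0$ and $w_j=0$. The hypothesis persists near $s$, which proves (d).

For (c), freeze $\alpha=\alpha(s)$ in (10). The right side is a separable $C^2$ function that lies above $M$ and touches it at $s$. Its Hessian at $s$ therefore dominates $\nabla^2M(s)$. Its $i$-th diagonal entry is
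$$\psi'(v_i)\phi_i''+\big(\psi(v_i)-v_i\psi'(v_i)\big)\chi_i''+\psi''(v_i)\frac{(\phi_i'-v_i\chi_i')^2}{\chi_i}.$$
This vanishes if $v_i\le0$. If $0<v_i\le1$, the middle term is non-positive and $0\le\phi_i'-v_i\chi_i'\le\phi_i'$. So the entry is at most $k\,w_i^{1-1/k}\,\Gamma$. Finally, Hölder's inequality gives $\sum_iw_i^{1-1/k}d_i^2\le\|d\|_{2k}^2$. ∎

**Proof of Lemma 4.** Each $s_i$ is smooth and convex, so $G$ is convex and $C^2$. We use the bounds
$$|a_i(d)|\le\|d_i\|_p,\qquad|d|\le\sqrt N\|d\|_p,\qquad\sum_i\zeta_i\le\frac1{6N}.$$

(a) Let dots denote derivatives in a direction $d$ with $\|d\|_p=1$. Then $|\dot\nu|\le\sqrt N$ and $0\le\ddot\nu\le N$. So $\|\dot s\|_p\le2$ and $0\le\ddot s_i\le1$. The choice of $k$ gives $\|\cdot\|_{2k}\le2\|\cdot\|_p$ on $\mathbb R^N$. By Lemma 3(b,c),
$$\ddot G=\dot s^\top\nabla^2M\,\dot s+\langle\nabla M,\ddot s\rangle\le16k\Gamma+\Gamma\le17k\Gamma.$$

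The vectors $\nabla a_i$ have disjoint supports and unit $\ell_q$ norm. Hence $\sum_i\partial_iM\,\nabla a_i$ has norm $\|\nabla M\|_q$. The rest of $\nabla G$ is $(\sum_i\zeta_i\partial_iM)\nabla\nu$, whose norm is at most $\|\nabla M\|_q/6$.

(b) We have $s_i(0)=\zeta_i\le1/6$. For $t\ge1$, take $x_i=-tm^{-1/p}\xi_i$. Then $\|x\|_p=tN^{1/p}$, $a_i(x)=-t$ and $\nu(x)\le2t\sqrt N$. So $s_i(x)\le-t/2$.

(c) Draw all signs independently and uniformly. Pad the method so that it makes exactly $N-1$ queries, and regard its output as an $N$-th query. Let $G_t$ be $G$ with components $t+1,\dots,N$ deleted.

Consider a simulated run in which query $t$ is answered using $G_t$. The $t$-th query $x^{(t)}$ depends only on the method's randomness and on $\xi_1,\dots,\xi_{t-1}$. Put $\zeta=(1-1/b)\zeta_N$. For $j\ge t$, Hoeffding's inequality gives
$$\Pr\big[\,|a_j(x^{(t)})|>\zeta\,\nu(x^{(t)})\,\big]\le2e^{-m\zeta^2/2}.$$
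If $m\ge2\zeta^{-2}\ln(4N^2)$, then with probability at least $1/2$ none of these events occurs.

In that case, at each $x^{(t)}$ and for all $j\ge t$,
$$\zeta_j\nu/b\le s_j\le b\,\zeta_j\nu.$$
Thus $s_t\ge bs_j>0$ for $j>t$. By (7) and monotonicity, $\phi_j(s_j)<(\phi_t-\chi_t)(s_t)$. Lemma 3(d) shows that $G=G_t$ near $x^{(t)}$. By induction on $t$, the simulated run coincides with the run on $G$.

At the output, $s_N>0$. So Lemma 3(a) gives $G(\hat x)\ge(\phi_N-\chi_N)(0)$. Averaging over the signs yields a fixed choice for which this has probability at least $1/2$. ∎

For $p\ge2$, the dimension $Nm$ is polynomial in $N$ for the instances that bound $\mathcal N_R$, which use $b=1+1/N$. It is exponential in $N$ for the instances that bound $\mathcal N_\mu$.
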